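# Best constants in the efficiency estimates of subgradient projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, in closed form, the best dimension-free constant in the efficiency estimate of Polyak's subgradient projection method, for every interval of relaxation parameters. We do the same for Kiwiel's level variant that uses the known optimal value and the latest linearization. For the level method of Lemaréchal, Nemirovskii and Nesterov with level parameter $\kappa$, we locate the best constant within a factor of $1/(1-\kappa^2)$ and show that it has order $1/(\kappa(1-\kappa))$. In particular, its classical constant 4 can be replaced by 1.35 by taking $\kappa=0.4$. In contrast, the constant 4 cannot be lowered for the gap certified by Kiwiel's basic distance test.

## 1 Introduction

We study how far the efficiency estimates of Kiwiel [Kiw93] can be improved. They concern the problem

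$$f^*=\min\{f(x):x\in S\},\tag{1.1}$$

where $S\subset\mathbb R^N$ is a nonempty compact convex set of diameter $D$ and $f:\mathbb R^N\to\mathbb R$ is convex. At each $x\in S$ an oracle returns $f(x)$ and a subgradient $g_f(x)$ with $|g_f(x)|\le L_f$. For a method generating $x^1,x^2,\ldots$, let $f^k_{\rm up}=\min_{j\le k}f(x^j)$. We call $c$ an *efficiency constant* of the method if

$$k>c\,(DL_f/\epsilon)^2\quad\Rightarrow\quad f^k_{\rm up}-f^*<\epsilon\tag{1.2}$$

for all dimensions, problems, oracles, starting points, admissible stepsizes and $\epsilon>0$.

The methods of [Kiw93] project $x^k$, with a relaxation parameter $t_k\in[t_{\min},t_{\max}]\subset(0,2)$, on the set where a model of $f$ does not exceed the level

$$f^k_{\rm lev}=\kappa f^k_{\rm low}+(1-\kappa)f^k_{\rm up},\tag{1.3}$$

where $f^k_{\rm low}\le f^*$. Kiwiel's constants are

$$\frac1{t_{\min}(2-t_{\max})\kappa^2}\qquad\text{and}\qquad\frac1{t_{\min}(2-t_{\max})\kappa^2(1-\kappa^2)},\tag{1.4}$$

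and he notes that $t_{\min}(2-t_{\max})$ may be replaced by the least admissible value of $t(2-t)$. The first constant applies when $f^k_{\rm low}\equiv f^*$; the case $\kappa=1$ includes Polyak's method [Pol69]. The second applies when $f^k_{\rm low}$ comes from a distance test or from minimizing the full cutting-plane model. Its least value is 4. For the level method this is the estimate of [LNN95], also given in [Nes04, §3.3.3], and we know of no earlier improvement.

Our results involve the following function of $0<a\le b<2$:

$$c(a,b)=\begin{cases}\dfrac{e^{(a+b)/2-1}}{a(2-a)}\left(\dfrac{2-a}{b}\right)^{a/2}&\text{if }a+b<2,\\[3mm]\dfrac1{b(2-b)}&\text{if }a+b\ge2.\end{cases}\tag{1.5}$$

When $f^*$ is known and the model is the latest linearization, we show that the best constant is exactly $c(\kappa t_{\min},\kappa t_{\max})$. Thus the usual symmetry between $t$ and $2-t$ is an artifact of the analysis. Polyak's method has best constant $4/3$ for $t_k\equiv3/2$, but $1.064\ldots$ for $t_k\equiv1/2$.

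For the level method, which does not know $f^*$, we show that the best constant $c_{\rm lev}(\kappa)$ satisfies

$$\max\left\{c(\kappa,\kappa),\ \frac1{36(1-\kappa)}\right\}\le c_{\rm lev}(\kappa)\le\frac{c(\kappa,\kappa)}{1-\kappa^2}.\tag{1.6}$$

Some values follow, with our bounds rounded outwards.

| $\kappa$ | 0.1 | 0.2 | 0.4 | 0.5 | $1/\sqrt2$ |
|---|---|---|---|---|---|
| constant of [LNN95, Kiw93] | 101.01 | 26.04 | 7.44 | 5.33 | 4 |
| upper bound in (1.6) | 2.51 | 1.62 | 1.35 | 1.42 | 2.03 |
| lower bound in (1.6) | 2.47 | 1.55 | 1.13 | 1.06 | 1.01 |

The classical proofs monitor the distance to the solution set. We monitor a weighted distance to a sublevel set that grows as the objective improves. Earlier iterates were used as reference points in [ShZ13]. The idea of moving the reference point from a minimizer towards successive iterates is due to Zamani and Glineur [ZaG23], who also analyzed the last iterate of Polyak's method [ZaG24]. These papers are the closest to ours in technique, and our main example has a triangular form similar to theirs. The new ingredients are a rule that ties the reference level to the observed values, and examples showing that this rule loses nothing.

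Exact constants are known for several other questions. Drori and Teboulle [DrT16] sharpened the lower bound of [NeY79] and gave a cutting-plane method that attains it for a prescribed number of steps. Optimal fixed-step methods are characterized in [ZoG26], and sharp constants for averaged outputs with prescribed stepsizes appear in [ZZX26]. These results do not cover the steps generated by (1.3).

In §§2 and 3 we develop our tools. The case of known $f^*$ is settled in §§4 and 5. The bounds (1.6) are proved in §§6 and 7, and the distance test is treated in §8.

We write $P_C$ for the projection on a closed convex set $C$, $d_C$ for the distance to $C$, and co for the convex hull. The solution set of (1.1) is $S^*$. We let $f^k=f(x^k)+\langle g_f(x^k),\cdot-x^k\rangle$ and $\check f^k=\max_{j\le k}f^j$. The indicator of $S$ is $\delta_S$, and $j{:}k$ stands for $j,\ldots,k$.

## 2 The level algorithm and a sharper Fejér estimate

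We consider two rules for the lower bound.

- *Rule K* (known value): $f^k_{\rm low}=f^*$, with $0<\kappa\le1$.
- *Rule M* (model minimization): $f^k_{\rm low}=\min_S\check f^k$, with $0<\kappa<1$ and $t_k\equiv1$.

**Algorithm 2.1** (cf. [Kiw93, §§6 and 8]).

*Step 0.* Choose $x^1\in S$ and set $k=1$.

*Step 1.* Call the oracle at $x^k$. Find $f^k_{\rm low}$ and the gap $\Delta^k=f^k_{\rm up}-f^k_{\rm low}$. Stop if $\Delta^k=0$; otherwise define $f^k_{\rm lev}$ by (1.3).

*Step 2.* Choose a closed convex model $\phi^k\ge f^k$ such that on $S$ we have $\phi^k\le f$ under Rule K and $\phi^k\le\check f^k$ under Rule M.

*Step 3.* Let $y^k$ be the projection of $x^k$ on $\{x:\phi^k(x)\le f^k_{\rm lev}\}$. Choose $t_k\in[t_{\min},t_{\max}]$, set $x^{k+1}=P_S(x^k+t_k(y^k-x^k))$, and return to Step 1 with $k$ replaced by $k+1$.

The set at Step 3 is nonempty, since it contains the minimizers over $S$ of $f$ or of $\check f^k$, respectively. We call $\phi^k=f^k$ the *plain model*. Polyak's method uses Rule K, the plain model and $\kappa=1$. The *level method* uses Rule M and $\phi^k=\check f^k+\delta_S$.

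The algorithm is invariant under scaling $x$ and under scaling and shifting $f$. Hence for a given $\epsilon$ we may use the normalization

$$f^*=0,\qquad L_f=1,\qquad\epsilon=1.\tag{2.1}$$

Let $Q(F)=\{z\in S:f(z)\le F\}$. The next lemma exploits the margin between $F$ and the level.

**Lemma 2.2.** *Let $L_f=1$, $f^k_{\rm lev}<w\le f(x^k)$ and $h=t_k(w-f^k_{\rm lev})$. Suppose that either $F\le f^k_{\rm lev}$, or $\phi^k=f^k$ and $h\le2(w-F)$. Then*

$$|x^{k+1}-z|^2\le|x^k-z|^2-h\,[2(w-F)-h]\qquad\forall z\in Q(F).$$

**Proof.** Put $\ell=f^k_{\rm lev}$, $\delta=f(x^k)-\ell$ and $d=|x^k-y^k|$. Since $f^k(y^k)\le\ell$, we have $d\ge\delta$. We claim that

$$\langle x^k-y^k,y^k-z\rangle\ge(\ell-F)d^2/\delta.\tag{2.2}$$

If $F\le\ell$, the point $q=(\delta z+(\ell-F)x^k)/(\delta+\ell-F)$ lies in $S$, and $\phi^k(q)\le f(q)\le\ell$ by convexity. Hence $\langle x^k-y^k,q-y^k\rangle\le0$, which is (2.2). If $\phi^k=f^k$, then $x^k-y^k=(d^2/\delta)g_f(x^k)$, and (2.2) follows from $f^k(y^k)=\ell$ and $f^k(z)\le F$.

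Since $P_S$ is nonexpansive, (2.2) gives

$$|x^k-z|^2-|x^{k+1}-z|^2\ge(t_kd^2/\delta)\,[(2-t_k)\delta+2(\ell-F)].$$

The first factor is at least $h$. The second is at least $(2-t_k)(w-\ell)+2(\ell-F)=2(w-F)-h$, which is nonnegative in both cases. □

## 3 Moving the reference set

Raising $F$ brings $Q(F)$ closer, but reduces the progress guaranteed by Lemma 2.2. We balance these effects by means of a threshold $V$ and a weight $G$. In this section $0<a\le b$ and $\mu=(a+b)/2<1$.

**Lemma 3.1.** *There are positive continuous functions $V$ and $G$ on $[0,1-\mu]$, with $V$ nonincreasing, $V(1-\mu)=1$ and $G(0)=1/c(a,b)$, such that:*

(i) *$G(F)\le aw[(2-a)w-2F]$ if $w\ge V(F)$;*

(ii) *$G(F)/(w-F)^2\le G(F')/(w-F')^2$ if $F\le F'$ and $1\le w\le V(F')$;*

(iii) *$G(F)\le(1-F)^2$.*

**Proof.** For $0\le\rho\le1-\mu$ let

$$V=\exp\int_\rho^{1-\mu}\frac{1-a-s}{2-a-2s}\,ds,\qquad F=\rho V,\qquad G=aV^2(2-a-2\rho).\tag{3.1}$$

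The denominator is at least $b$, and the integrand lies in $[0,1/2)$. Differentiation gives

$$\frac{dF}{d\rho}=V\,\frac{(1-\rho)(2-a-\rho)}{2-a-2\rho}>0,\qquad\frac{d\ln G}{d\rho}=-\frac{2(2-a-\rho)}{2-a-2\rho}.$$

Thus $\rho\mapsto F$ is an increasing bijection of $[0,1-\mu]$ onto itself. Regarding $V$ and $G$ as functions of $F$, we have

$$d\ln G/dF=-2/(V-F).\tag{3.2}$$

Twice the integrand equals $1-a/(2-a-2s)$. Hence $V(0)^2=e^{1-\mu}(b/(2-a))^{a/2}$ and

$$G(0)=a(2-a)V(0)^2=1/c(a,b).\tag{3.3}$$

In (i) equality holds at $w=V(F)$, and both factors on the right are positive and increasing from there on. In (ii) we have $V\ge w>F$ on $[0,F']$, so $G(F)/(w-F)^2$ is nondecreasing there by (3.2). For (iii), take $w=1$ and $F'=1-\mu$ in (ii), and use $G(1-\mu)=ab\le\mu^2$. □

By (3.3), (iii) and $1\le V(0)^2\le e$,

$$\max\left\{1,\frac1{e\,a(2-a)}\right\}\le c(a,b)\le\frac1{a(2-a)}.\tag{3.4}$$

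**Lemma 3.2.** *Let $f^*=0$ and $0=F_{j-1}\le F_j\le\dots\le F_K\le1-\mu$. Suppose that for $k=j{:}K$:*

(a) *$1\le f(x^k)\le V(F_k)$ whenever $F_k>F_{k-1}$;*

(b) *$|x^{k+1}-z|^2\le|x^k-z|^2-G(F_k)$ for all $z\in Q(F_k)$.*

*Then $K-j+1\le c(a,b)\,d_{S^*}^2(x^j)$.*

**Proof.** Let $\Psi(x,F)=d^2_{Q(F)}(x)/G(F)$. Suppose $F_k>F_{k-1}$, and put $w=f(x^k)$ and $\tau=(w-F_k)/(w-F_{k-1})\in(0,1)$. By convexity, $x^k+\tau(z-x^k)\in Q(F_k)$ for each $z\in Q(F_{k-1})$. Hence $d_{Q(F_k)}(x^k)\le\tau d_{Q(F_{k-1})}(x^k)$, whereas $G(F_k)\ge\tau^2G(F_{k-1})$ by Lemma 3.1(ii).

Therefore $\Psi(x^k,F_k)\le\Psi(x^k,F_{k-1})$ for every $k=j{:}K$. By (b), $\Psi(x^{k+1},F_k)\le\Psi(x^k,F_k)-1$. Sum these inequalities and use $\Psi\ge0$ and $\Psi(x^j,0)=c(a,b)d^2_{S^*}(x^j)$. □

## 4 Efficiency with the known optimal value

In this section and the next, $a=\kappa t_{\min}$, $b=\kappa t_{\max}$ and $\mu=(a+b)/2$.

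**Theorem 4.1.** *Let Algorithm 2.1 use Rule K. Suppose that it uses the plain model or that $t_{\min}+t_{\max}\ge2$. Then for each $\epsilon>0$,*

$$k>c(a,b)\,(d_{S^*}(x^1)L_f/\epsilon)^2\quad\Rightarrow\quad f^k_{\rm up}-f^*<\epsilon.$$

*In particular, $c(a,b)$ is an efficiency constant.*

**Proof.** Assume (2.1) and $f^K_{\rm up}\ge1$. For $k\le K$ we apply Lemma 2.2 with $w=f^k_{\rm up}$. Then $h=\theta w$, where $\theta=\kappa t_k\in[a,b]$.

If $\mu\ge1$, take $F=0$. Each step reduces $d^2_{S^*}$ by at least $\theta(2-\theta)\ge b(2-b)$, and the result follows.

If $\mu<1$, let $F_0=0$ and let $F_k$ be the least $F\in[0,1-\mu]$ with $V(F)\le f^k_{\rm up}$. These numbers are nondecreasing. If $F_k>F_{k-1}$, then $k=1$ or the upper bound has just decreased, so $f(x^k)=f^k_{\rm up}=V(F_k)$. This gives (a) of Lemma 3.2.

Next, $F_k\le(1-\mu)w$ yields $2(w-F_k)\ge(a+b)w\ge h$. If $t_{\min}+t_{\max}\ge2$, then $\mu\ge\kappa$ and also $F_k\le f^k_{\rm lev}$. Thus Lemma 2.2 applies with $F=F_k$ under either hypothesis. The decrease it guarantees is

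$$\theta w[2(w-F_k)-\theta w]=aw[(2-a)w-2F_k]+(\theta-a)w[2(w-F_k)-(\theta+a)w].$$

The last term is nonnegative, so Lemma 3.1(i) gives (b). Apply Lemma 3.2. □

## 5 Worst-case examples

All the examples of this section have the following form.

**Lemma 5.1.** *Let unit vectors $g^k$, points $x^k$, numbers $\eta_1\ge\dots\ge\eta_K>0$ and $\theta_k\in[a,b]$ satisfy*

$$x^{k+1}=x^k-\theta_k\eta_kg^k,\qquad\langle g^j,x^k\rangle\le\eta_k=\langle g^k,x^k\rangle\qquad\text{for }j,k=1{:}K.\tag{5.1}$$

*Let $f=\max\{0,\langle g^1,\cdot\rangle,\dots,\langle g^K,\cdot\rangle\}$ and $S={\rm co}\{0,x^1,\dots,x^{K+1}\}$. Then, for a suitable oracle, the $x^k$ form a run of Algorithm 2.1 with Rule K and the plain model. Hence every efficiency constant of this method is at least $K\eta_K^2/D^2$.*

**Proof.** We have $f^*=0$, $L_f=1$, $f(x^k)=f^k_{\rm up}=\eta_k$ and $g^k\in\partial f(x^k)$. The points are distinct, because $|x^{k+1}|<|x^k|$. Set $g_f(x^k)=g^k$ and $t_k=\theta_k/\kappa$, and take $\epsilon=\eta_K$ in (1.2). □

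**Example 5.2.** Suppose $b\ge1$. Choose unit vectors $g^1,\dots,g^{K+1}$ with $\langle g^j,g^{j+1}\rangle=1/b-1$ and all other pairs orthogonal. They exist because $|1/b-1|<1/2$ makes their Gram matrix diagonally dominant. Let $x^k=b\sum_{i=k}^{K+1}g^i$, so that $x^{K+2}=0$.

For $j\le K$, the product $\langle g^j,x^k\rangle$ equals $2-b$, $1$, $1-b$ or $0$ according as $k<j$, $k=j$, $k=j+1$ or $k>j+1$. Thus (5.1) holds with $\eta_k=1$ and $\theta_k=b$. Also $|x^i-x^k|^2=b^2+(k-i-1)b(2-b)$ for $i<k$. Hence $D^2=b^2+Kb(2-b)$, and $K/D^2\to1/(b(2-b))$ as $K\to\infty$.

For $\mu<1$ our example has two stages: the values first decrease slowly and then stay constant. We construct the second stage first. The ambient space is enlarged whenever necessary, and $O(\cdot)$ constants depend only on $a$ and $b$.

**Lemma 5.3.** *Let $r_aa=r_bb$ for positive integers $r_a,r_b$, and put $r=r_a+r_b$. Let $E$ be a subspace and $v^1\in E$ with $|v^1|^2>r$. There are unit vectors $s^k$ and numbers $h_k\in\{a/\mu,b/\mu\}$, $k=1{:}M$, where $r$ divides $M$ and $M=\mu^2|v^1|^2/(ab)+O(r)$, such that the points $v^{k+1}=v^k-h_ks^k$ satisfy:*

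(i) *$P_Es^k=v^1/|v^1|^2$ and $\sum_kh_k\le|v^1|^2$;*

(ii) *$\langle s^j,v^k\rangle\le1=\langle s^k,v^k\rangle$ for $j,k=1{:}M$;*

(iii) *$\langle v^i-v^k,v^k\rangle=0$ if $i<k$ and $i\equiv k\equiv1\pmod r$;*

(iv) *if $a=b$, the vectors $s^k$ are orthonormal.*

**Proof.** We use blocks of $r$ steps. In each block the first $r_a$ numbers $h_k$ equal $a/\mu$ and the rest equal $b/\mu$. Then the sum of $h_k(1-h_k)$ is zero over a block and nonpositive over any final segment of it. Hence, summing over a block,

$$H:=\sum h_k=\sum h_k^2=\sum h_k(2-h_k)=rab/\mu^2\le r.$$

Let $E_1=E$ and $\bar v_1=v^1$. Given $\bar v_m\in E_m$, put $\bar q_m=\bar v_m/|\bar v_m|^2$, and stop if $|\bar v_m|^2\le r$. Otherwise choose for block $m$ orthonormal vectors $s^k$ whose projections on $E_m$ all equal $\bar q_m$. This is possible because the $r\times r$ matrix $I-|\bar q_m|^2\mathbf 1\mathbf 1^T$ is positive definite. Let $E_{m+1}$ be spanned by $E_m$ and these vectors, and let $\bar v_{m+1}=\bar v_m-\sum h_ks^k$.

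Then $|\bar v_{m+1}|^2=|\bar v_m|^2-H>0$, which gives the estimates of $M$ and $\sum_k h_k$. Moreover, $P_{E_m}\bar v_{m+1}=(|\bar v_m|^2-H)\bar q_m$, that is, $P_{E_m}\bar q_{m+1}=\bar q_m$. Consequently all $\bar q_{m'}$ with $m'\ge m$, and all $s^k$ from block $m$ onwards, have projection $\bar q_m$ on $E_m$. This proves (i). It also gives $\langle\bar q_{m'},\bar v_m\rangle=1$, which is (iii).

For (ii) there are three cases.

- If $j$ and $k$ lie in the same block, $\langle s^j,v^k\rangle$ is $1$ for $k\le j$ and $1-h_j$ otherwise.
- If $k$ lies in block $m$ and $j$ in a later one, then $\langle s^j,v^k\rangle=\langle\bar q_{m+1},v^k\rangle=1+\sum h_i(1-h_i)/|\bar v_{m+1}|^2\le1$. The sum is over $i\ge k$ in block $m$.
- If $j$ lies in block $m$ and $k$ in a later one, then $P_{E_{m+1}}v^k=\tau\bar v_{m+1}$ with $0\le\tau\le1$. Hence $\langle s^j,v^k\rangle=\tau(1-h_j)\le1$.

In the last case $\langle s^j,s^k\rangle=(1-h_j)/|\bar v_{m+1}|^2$, which vanishes if $a=b$. This proves (iv). □

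**Theorem 5.4.** *For Algorithm 2.1 with Rule K and the plain model, the best efficiency constant is $c(\kappa t_{\min},\kappa t_{\max})$.*

**Proof.** By Theorem 4.1 and Example 5.2, it remains to prove the lower bound for $\mu<1$. Since $c$ is continuous, we may decrease $b$ slightly, if necessary, to make $a/b$ rational. Fix $r$ as in Lemma 5.3 and let $n$ be a large integer.

(i) *Scalars.* Put $p=\lfloor(1-\mu)n\rfloor-1$ and $\omega_k=1/((2-a)n-2k)$ for $k=0{:}p+1$. Then $0<\omega_k\le1/(bn)$ and $\omega_k-\omega_{k-1}=2\omega_{k-1}\omega_k$. For $k=1{:}p$ define

$$\beta_1=\frac1{a(2-a)n}=\frac1{2an}+\frac{\omega_0}2,\qquad\beta_{k+1}=\beta_k+\frac{\omega_k^2}{1-\beta_k},\qquad\gamma_k=\beta_k-\omega_k.$$

By induction, $\beta_k\le\beta_1+2p/(bn)^2\le1/2$, so $\beta_k=O(1/n)$. Thus $\beta_{k+1}-\beta_k$ exceeds $(\omega_k-\omega_{k-1})/2$ by a nonnegative quantity that is $O(n^{-3})$, and

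$$0\le\beta_k-\frac1{2an}-\frac{\omega_{k-1}}2=O(n^{-2})\qquad\text{for }k=1{:}p+1.\tag{5.2}$$

Since $1/(an)\ge\omega_{k+1}$, we get $\gamma_k\ge(\omega_{k+1}+\omega_{k-1})/2-\omega_k\ge0$. For $k<p$ we have $\gamma_{k+1}-\gamma_k\le2\omega_k^2-2\omega_k\omega_{k+1}<0$. Setting $\gamma_k=0$ for $k>p$, we obtain a nonincreasing sequence in $[0,1/2]$.

Let $\eta_1=1$, $\eta_{k+1}=(1-a\gamma_k)\eta_k$ and $\epsilon=\eta_{p+1}$. By (5.2),

$$a\gamma_k=\frac1n\cdot\frac{1-a-k/n}{2-a-2k/n}+O(n^{-2})\quad(k\le p),\qquad\frac1{\beta_{p+1}}=\frac{abn}\mu+O(1).\tag{5.3}$$

Comparison with (3.1) shows that $\epsilon\to1/V(0)$ as $n\to\infty$.

(ii) *First stage.* Take orthonormal vectors $e_0,\dots,e_p$ and let $E$ be their span. Put $q^1=\sqrt{\beta_1}\,e_0$ and $x^1=q^1/\beta_1$. For $k=1{:}p$ let $\theta_k=a$ and

$$g^k=q^k+\sqrt{1-\beta_k}\,e_k,\qquad q^{k+1}=q^k-\frac{\omega_k}{\sqrt{1-\beta_k}}\,e_k,\qquad x^{k+1}=x^k-a\eta_kg^k.$$

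Then $|q^k|^2=\beta_k$, $|g^k|=1$ and $\langle g^k,q^{k+1}\rangle=\gamma_k$. The points $x^k$ and $q^k$ lie in the span of $e_0,\dots,e_{k-1}$, and $\langle q^k,x^k\rangle=\eta_k$ by induction.

(iii) *Second stage.* Apply Lemma 5.3 with $v^1=q^{p+1}/\beta_{p+1}$. Put $z=x^{p+1}-\mu\epsilon v^1\in E$ and

$$g^{p+k}=s^k,\qquad\theta_{p+k}=\mu h_k,\qquad x^{p+k}=z+\mu\epsilon v^k.$$

By (5.3), the total number of steps is $K=p+M=n+O(1)$.

(iv) *Verification of* (5.1). For $k\le p+1$ and $j\ge k$, the projection of $g^j$ on the span of $e_0,\dots,e_{k-1}$ is $q^k$. Hence $\langle g^j,x^k\rangle=\eta_k$. For the same reason $\langle g^j,g^i\rangle=\gamma_j$ if $j\le p$ and $i>j$. Therefore, for $j\le p$ and $k>j$,

$$\langle g^j,x^k\rangle=(1-a)\eta_j-\gamma_j\sum_{j<i<k}\theta_i\eta_i\le\eta_j-\sum_{j\le i<k}\theta_i\gamma_i\eta_i=\eta_k.\tag{5.4}$$

For $j,k>p$ we have $\langle g^j,z\rangle=(1-\mu)\epsilon$, and (5.1) follows from Lemma 5.3(ii).

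(v) *The diameter.* By Lemma 5.3(i) and (5.3),

$$\gamma_1\sum_{i=1}^K\theta_i\le\gamma_1\left(ap+\frac\mu{\beta_{p+1}}\right)\to(1-a)\frac{1-\mu+b}{2-a}<1-a,$$

where the strict inequality uses $\mu<1$. So for large $n$, part (iv) gives

$$\langle g^j,x^k\rangle\ge0\qquad\text{for }j\le p,\ k=1{:}K+1.\tag{5.5}$$

Call $k$ a node if $k\le p+1$ or $k\equiv p+1\pmod r$. For nodes $p<i<k$, Lemma 5.3(iii) yields $\langle x^i-x^k,x^k\rangle=\langle x^i-x^k,z\rangle\ge0$. Together with (5.5), this gives $\langle x^i-x^k,x^k\rangle\ge0$ for all nodes $i<k$. Hence $|x^i-x^k|^2+|x^k|^2\le|x^i|^2\le|x^1|^2$ for such nodes. Every iterate is within distance $2r$ of a node iterate, so $|x^1|\le D\le|x^1|+4r$.

Since $|x^1|^2=a(2-a)n$, (3.3) shows that $K\epsilon^2/D^2\to c(a,b)$. Apply Lemma 5.1. □

## 6 Level control via model minimization

Under Rule M the levels may move in both directions, and the reference value must stay below all later levels. We first show that this restriction costs nothing while the gap shrinks by a factor of $\kappa$.

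**Lemma 6.1.** *Let Algorithm 2.1 use Rule M. If $j\le K$ and $0<\kappa\Delta^j\le\Delta^K$, then $K-j+1\le c(\kappa,\kappa)(DL_f/\Delta^K)^2$.*

**Proof.** Replacing $f$ by $\check f^K$ does not affect the first $K$ iterations, so we may assume $f^*=f^K_{\rm low}$. Use (2.1) with $\epsilon=\Delta^K$, so that $f^K_{\rm up}=1$, and write $\ell_k=f^k_{\rm lev}$. The lower bounds are nondecreasing, while the upper bounds and gaps are nonincreasing. Hence for $j\le k\le i\le K$,

$$0\le f^k_{\rm up}-\kappa\Delta^k=\ell_k\le(1-\kappa)f(x^k),\qquad\ell_k-\ell_i\le f(x^k)-1.\tag{6.1}$$

The numbers $m_k=\min_{i=k:K}\ell_i$ are nondecreasing. They lie in $[0,1-\kappa]$, since $\ell_K=1-\kappa$.

Take $V$ and $G$ for $a=b=\kappa$. Let $F_{j-1}=0$, and let $F_k$ be the least $F\in[F_{k-1},m_k]$ for which $V(F)\le f(x^k)$ or $F=m_k$. Then (a) of Lemma 3.2 holds by the continuity of $V$.

Since $F_k\le\ell_k$, Lemma 2.2 with $w=f(x^k)$ guarantees the decrease

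$$\Gamma_k=(w-F_k)^2-(\ell_k-F_k)^2.$$

If $V(F_k)\le w$, the first relation in (6.1) and Lemma 3.1(i) give

$$\Gamma_k\ge\kappa w[(2-\kappa)w-2F_k]\ge G(F_k).$$

If $F_k=m_k$, the second relation and Lemma 3.1(iii) give

$$\Gamma_k\ge(w-F_k)^2-(w-1)^2\ge(1-F_k)^2\ge G(F_k).$$

Thus (b) holds, and Lemma 3.2 applies with $d_{S^*}(x^j)\le D$. □

**Theorem 6.2.** *Under Rule M, for any models allowed at Step 2 and each $\epsilon>0$,*

$$k>\frac{c(\kappa,\kappa)}{1-\kappa^2}\,(DL_f/\epsilon)^2\quad\Rightarrow\quad f^k_{\rm up}-f^*\le\Delta^k<\epsilon.$$

*No choice of such models has an efficiency constant below $c(\kappa,\kappa)$.*

**Proof.** (i) Suppose $\Delta^k\ge\epsilon$. As in [LNN95] and [Kiw93, Theorem 8.1], partition $1{:}k$ backwards into groups. The group ending at $K$ consists of all $j\le K$ with $\kappa\Delta^j\le\Delta^K$. The final gaps of successive groups are at least $\epsilon,\epsilon/\kappa,\epsilon/\kappa^2,\ldots$. Summing the bounds of Lemma 6.1 gives the estimate.

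(ii) Take the example of Theorem 5.4 with $a=b=\kappa$. By (5.5), $f^1\ge0$ on $S$, so $\min_S\check f^k=0=f^*$ for all $k$. Thus Rule M produces the same levels as Rule K.

By Lemma 5.3(iv), now $\langle g^j,g^i\rangle=\gamma_j$ for all $j<i$. Since $\eta_{i+1}\ge(1-\kappa)\eta_i$ and the $\gamma_i$ are nonincreasing, for $j\le k$ we get

$$\langle g^j,x^{k+1}\rangle=(1-\kappa)\eta_j-\kappa\gamma_j\sum_{i=j}^{k-1}\eta_{i+1}\le(1-\kappa)\Big(\eta_j-\kappa\sum_{i=j}^{k-1}\gamma_i\eta_i\Big)=(1-\kappa)\eta_k.$$

Hence $\phi^k(x^{k+1})\le\check f^k(x^{k+1})\le f^k_{\rm lev}$. But $x^{k+1}$ is the projection of $x^k$ on the halfspace $\{f^k\le f^k_{\rm lev}\}$, which contains the set of Step 3. Therefore $y^k=x^{k+1}$, and all models generate the same run. □

## 7 Levels close to the lower bound

Whether the constant must grow as $\kappa\to1$ depends on the projection subproblem. For the plain model it stays bounded.

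**Lemma 7.1.** *Under Rule M with the plain model and $1/2\le\kappa<1$, the number $12/5$ is an efficiency constant.*

**Proof.** Form groups as in Theorem 6.2, but by the condition $\Delta^j\le3\Delta^K/2$. Normalize each group as in Lemma 6.1. Apply Lemma 2.2 with $F=0$, $w=f^k_{\rm up}\ge1$ and $h=\kappa\Delta^k\in[1/2,3/2]$. The decrease is at least $h(2-h)\ge3/4$. Summing over the groups gives the constant $(4/3)/(1-4/9)=12/5$. □

If $S$ is included in the subproblem, as in the level method and in [Kiw93, (15.1)], the iterates can be made to cross $S$ each time the gap decreases slightly.

**Theorem 7.2.** *Under Rule M with $\phi^k=\check f^k+\delta_S$ or $\phi^k=f^k+\delta_S$, every efficiency constant is at least $1/(36(1-\kappa))$.*

**Proof.** Put $\lambda=1-\kappa$. By Theorem 6.2 and (3.4) the constant is at least 1, so we may assume $\lambda\le1/36$.

(i) *The problem.* Fix an integer $m\ge1$, let $\epsilon>0$ be small, and put $\sigma=1/\sqrt{10}$. For $p=1{:}m$ let $\Delta_p=\epsilon(1-2\lambda)^{p-m}$, $h_p=\kappa\Delta_p$ and $n_p=\lfloor h_p^{-2}\rfloor$. Using an orthonormal basis $\{e_{p,i}:p=1{:}m,\ i=0{:}n_p+1\}$, define block $p$ to consist of the points

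$$x_{p,i}=\sigma e_{p,0}+h_p\sum_{j=1}^ie_{p,j}\quad(i=0{:}n_p),\qquad z_p=2x_{p,n_p}+\sigma e_{p,n_p+1}.$$

All these points together form a basis. Let $S$ be their convex hull. They have nonnegative coordinates and squared norms at most $4(1+\sigma^2)+\sigma^2=9/2$, so $D^2\le9$.

Order the vertices as $x_{1,0},\dots,x_{1,n_1},z_1,x_{2,0},\dots,z_m$. Denote the points $x_{p,i}$, in this order, by $x^1,\dots,x^{K+1}$. Assign the height $-h_p$ to $x_{p,i}$ and the height $-\Delta_p$ to $z_p$. For $k=1{:}K$, let $f^k$ be the linear function that vanishes at the vertices preceding $x^{k+1}$ and equals the height at the others.

Let $f=\max_kf^k$. Then $f(x^k)=f^k(x^k)=0$ for $k\le K$, so we may set $g_f(x^k)=\nabla f^k$. On $S$ we have $f^1\le\dots\le f^K$. Hence the two models in the theorem coincide, and $f^*=-\epsilon$.

The coordinates of $\nabla f^k$ along $e_{p,i}$ with $1\le i\le n_p$ vanish, except for at most one that equals $-1$. The remaining $2m$ coordinates have modulus at most $2\Delta_1/\sigma$. Thus we may take $L_f=1+o(1)$ as $\epsilon\to0$.

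(ii) *The run.* Suppose the method has reached $x^k$, and let $x^{k+1}$ belong to block $p$. Then $f^k_{\rm low}=-\Delta_p$ and $f^k_{\rm lev}=-h_p=f^k(x^{k+1})$. Put $\nu=\sigma^2$ if $x^{k+1}=x_{p,0}$, and $\nu=h_p^2$ otherwise. Consider the affine functions

$$A(v)=\frac{\langle x^k-x^{k+1},v-x^{k+1}\rangle}\nu,\qquad B(v)=\frac{f^k(v)-f^k_{\rm lev}}{\lambda\Delta_p}.$$

Their values at the vertices are as follows.

| vertex $v$ | $A(v)$ | $B(v)$ |
|---|---|---|
| preceding $x^{k+1}$ | $\le23$ | $\kappa/\lambda\ge35$ |
| $x^{k+1}$ or a later $x_{p,i}$ | $0$ | $0$ |
| $z_p$ | $-1$ | $-1$ |
| in a later block | $1$ | $\ge1$ |

In the first row $A(v)=1$, unless $x^{k+1}=x_{p,0}$ and $v$ lies in block $p-1$. In that case $A(v)\le1+2(1+\sigma^2)/\sigma^2=23$.

Thus $A\le B$ on $S$, and so $A(v)\le0$ whenever $v\in S$ and $f^k(v)\le f^k_{\rm lev}$. This says that $x^{k+1}$ is the projection required at Step 3.

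(iii) *The count.* We have $f^K_{\rm up}-f^*=\epsilon$ and $K\ge\sum_ph_p^{-2}-1$. Letting $\epsilon\to0$ and then $m\to\infty$ in (1.2), we find that every efficiency constant is at least

$$\frac1{9\kappa^2}\sum_{i=0}^\infty(1-2\lambda)^{2i}=\frac1{36\kappa^3\lambda}\ge\frac1{36\lambda}.\qquad\square$$

**Corollary 7.3.** *The best constant of the level method satisfies (1.6). In particular, $c_{\rm lev}(0.4)<1.35$, $\kappa\,c_{\rm lev}(\kappa)\to1/(2e)$ as $\kappa\to0$, and*

$$\frac1{42\kappa(1-\kappa)}\le c_{\rm lev}(\kappa)\le\frac1{2\kappa(1-\kappa)}\qquad\text{for }0<\kappa<1.$$

**Proof.** Theorems 6.2 and 7.2 give (1.6), and the next two assertions follow from (1.5). For the upper bound use (3.4) and $(2-\kappa)(1+\kappa)\ge2$. For the lower bound add the inequalities $2e\,c_{\rm lev}\ge1/\kappa$ and $36c_{\rm lev}\ge1/(1-\kappa)$. □

## 8 Level control via the distance test

Algorithm 2.2 of [Kiw93] updates $f^k_{\rm low}$ without minimizing a model. We consider its basic form, with the plain model, $t_k\equiv t$ and no nested ball test. It accumulates the quantities $t(2-t)|y^k-x^k|^2$ and the squared displacements caused by $P_S$. If a step would take the sum above $\bar D^2$, where $\bar D\ge D$, the step is discarded, the lower bound is raised to the level, and the sum is reset.

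By [Kiw93, Lemma 3.5], the number of oracle calls after which the certified gap is still at least $\epsilon$ is at most

$$(\bar DL_f/\epsilon)^2\big/\big(t(2-t)\kappa^2(1-\kappa^2)\big).\tag{8.1}$$

Here the constant cannot be improved.

**Example 8.1.** Fix $m$ and let $\epsilon$ be small. For $p=1{:}m$ put $\Delta_p=\epsilon\kappa^{p-m}$ and $h_p=t\kappa\Delta_p$. Let $C=\prod_{p=1}^m[0,h_p]$ and $f=d_C$, and let $S\supset C$ be a ball of diameter $\bar D=1$. At a boundary point $x$ of $C$, the oracle finds the first $p$ with $x_p\in\{0,h_p\}$ and returns the outer unit normal of that facet. Start from $x^1=0$ and $f^1_{\rm low}=-\Delta_1$.

While the gap is $\Delta_1$, the first coordinate alternates between $0$ and $h_1$. When the gap becomes $\Delta_p$ with $p>1$, one step moves coordinate $p-1$ into the interior of its interval, after which coordinate $p$ alternates. Throughout, $f(x^k)=0$ and $|y^k-x^k|=\kappa\Delta_p$. Hence $\lfloor1/(t(2-t)\kappa^2\Delta_p^2)\rfloor$ steps are accepted with gap $\Delta_p$. Summing over $p$, and letting $\epsilon\to0$ and then $m\to\infty$, gives the constant in (8.1).

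This example concerns only the certified gap, and hence the stopping test, since its iterates are optimal.

## 9 Conclusions

With a known optimal value and the plain model, the best efficiency constant is $c(\kappa t_{\min},\kappa t_{\max})$. The two level controls that share the constant 4 in [Kiw93] behave differently. The basic distance test needs this constant to certify accuracy, whereas model minimization with $\kappa=0.4$ needs less than 1.35. For $\kappa$ near 1, including $S$ in the projection subproblem worsens the constant of Rule M by an unbounded factor.

We have not found $c_{\rm lev}(\kappa)$ exactly, nor the $\kappa$ that minimizes it. Under Rule K, richer models with $t_{\min}+t_{\max}<2$ are not covered by Theorem 4.1. For them Lemma 2.2 with $F=0$ gives the constant $1/(a(2-a))$, which is at most $e\,c(a,b)$. Finally, our examples use large dimensions and a particular choice of subgradients at kinks, so they do not describe fixed dimensions or typical problems.

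## References

[DrT16] Y. Drori and M. Teboulle, *An optimal variant of Kelley's cutting-plane method*, Math. Programming **160** (2016) 321–351.

[Kiw93] K. C. Kiwiel, *The efficiency of subgradient projection methods for convex nondifferentiable optimization*, Research Report 1845, INRIA, Rocquencourt, 1993.

[LNN95] C. Lemaréchal, A. S. Nemirovskii and Yu. E. Nesterov, *New variants of bundle methods*, Math. Programming **69** (1995) 111–147.

[Nes04] Yu. E. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[NeY79] A. S. Nemirovskii and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Nauka, Moscow, 1979. English transl., Wiley, New York, 1983.

[Pol69] B. T. Polyak, *Minimization of unsmooth functionals*, U.S.S.R. Comput. Math. and Math. Phys. **9** (1969) 14–29.

[ShZ13] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, in Proc. 30th International Conference on Machine Learning, 2013.

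[ZaG23] M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134, 2023.

[ZaG24] M. Zamani and F. Glineur, *Exact convergence rate of the subgradient method by using Polyak step size*, arXiv:2407.15195, 2024.

[ZoG26] A. Zoll and B. Grimmer, *A complete characterization of optimal subgradient methods for Lipschitz convex minimization*, arXiv:2607.19240, 2026.

[ZZX26] Z. Zhu, Y. Zhang and Y. Xia, *Minimax strong duality and sharp convex-hull limits for the projected subgradient method*, arXiv:2611.36204, 2026.
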